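# EXISTENCE OF SOLUTIONS FOR WEAKLY QUASIMONOTONE GENERALIZED VARIATIONAL INEQUALITY PROBLEMS WITHOUT NORM COMPACT VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the set-valued variational inequality problem on a weakly compact convex subset of a real Banach space, for a norm-to-weak\* upper semicontinuous mapping with nonempty convex weak\* compact values. We prove that a solution exists if the mapping is weakly quasimonotone, that is, if the conclusion of the quasimonotonicity condition holds for *some* element of the value rather than for all of them. Earlier theorems under this hypothesis require norm compact values. Without that assumption the Minty argument fails, and we replace it by the construction of weak-to-norm continuous auxiliary mappings. For weakly monotone mappings we derive existence theorems for mixed variational inequalities and for coercive elliptic inclusions.

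## 1. Introduction

The existence theory of variational inequalities in infinite dimensions goes back to Browder [4] and to Hartman and Stampacchia [9]. Norm continuity of the operator does not give a solution on a weakly compact convex set, and monotonicity takes the place of the missing compactness. Monotonicity was later weakened to pseudomonotonicity and quasimonotonicity; see Aussel and Hadjisavvas [2].

For a set-valued mapping $T$, these conditions compare every element of $T(u)$ with every element of $T(v)$. This is very restrictive: a monotone mapping which is continuous in the Hausdorff metric is single-valued on the interior of its domain. Kazmi *et al.* [10] study generalized mixed variational inequalities with closed bounded values under conditions of this kind. Their algorithm selects just one element of $T(v)$ to match a given element of $T(u)$. Their convergence theorem is finite dimensional and presupposes a solution. This suggests asking whether solutions exist, in any dimension, when only one matching element is required to satisfy the monotonicity inequality.

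Such weak monotonicity conditions were studied for vector problems by Daniilidis and Hadjisavvas [6] and by Konnov and Yao [11]. Their theorems for these classes assume norm compact values, which makes the Minty sets weakly closed. A related condition is the relaxed one-sided Lipschitz condition [7]. Its strongly monotone case is used for solvability in [3, 17]. Norm compactness excludes set-valued superposition operators on $L^p$, and also nonexpansive mappings with general closed convex values.

In this paper we remove the norm compactness assumption for scalar problems. Our main result, Theorem 3.1, gives a solution on every weakly compact convex subset of a Banach space, for every weakly quasimonotone, norm-to-weak\* upper semicontinuous mapping with nonempty convex weak\* compact values. It needs no strong monotonicity, Lipschitz condition, interior point or geometric property of the norm. For locally bounded weakly monotone mappings, upper semicontinuity along segments suffices, and a skew-symmetric term may be added (Theorem 3.2).

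These are existence results, and we do not propose an algorithm. Convexity of the feasible set cannot be replaced by prox-regularity (Remark 3.1). For mappings which are quasimonotone in the usual sense, [2] requires less continuity than Theorem 3.1.

The proof borrows several classical devices. The averaging in Lemma 3.2 resembles Arveson's construction of quasicentral approximate units [1]. The successive corrections in Lemma 3.3 follow the pattern of Michael [15]. Lemma 3.4 is Browder's partition of unity argument [5]. Removing a small slice from a minimal set is in the spirit of Namioka and Asplund [16].

## 2. Preliminaries

Let $X$ be a real Banach space with dual $X^*$, and let $B(o,r)$ denote the open ball with centre $o$ and radius $r$. Unless otherwise stated, $K\subset X$ is nonempty, convex and weakly compact, and $T:K\to 2^{X^*}$ has nonempty convex weak\* compact values. Put
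$$\sigma(u,w)=\max_{x\in T(u)}\langle x,w\rangle,\qquad u\in K,\ w\in X.$$
The function $\sigma(u,\cdot)$ is sublinear, norm continuous and weakly lower semicontinuous.

Given $f:K\times X\to\mathbb R$, we consider the generalized mixed variational inequality problem (in short, GMVIP): find $u\in K$ and $x\in T(u)$ such that
$$\langle x,v-u\rangle+f(u,v)\ge0,\quad\forall v\in K.\tag{2.1}$$

**Some special cases of GMVIP (2.1):**

I. If $f=0$, we obtain the generalized variational inequality problem (in short, GVIP): find $u\in K$ and $x\in T(u)$ such that
$$\langle x,v-u\rangle\ge0,\quad\forall v\in K.\tag{2.2}$$

II. If $X$ is a Hilbert space, $T(u)=N(A(u),B(u))$ and $f(u,v)=b(v,u)-b(u,u)$, we obtain problem (2.4) of [10] with $r=\infty$.

III. If $X$ is a Hilbert space and $T=I-S$ with $S(u)\subset K$, the solutions of (2.2) are the fixed points of $S$. Indeed, for a solution with $x=u-y$ and $y\in S(u)$, the choice $v=y$ gives $u=y$.

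**Definition 2.1.** The mapping $T$ is said to be

(i) *weakly monotone* if for all $u,v\in K$ and $x\in T(u)$ there is $y\in T(v)$ with $\langle y-x,v-u\rangle\ge0$; equivalently, $\sigma(u,v-u)\le\sigma(v,v-u)$;

(ii) *weakly quasimonotone* if, for all $u,v\in K$,
$$\sigma(u,v-u)>0\quad\text{implies}\quad\sigma(v,v-u)\ge0;\tag{2.3}$$

(iii) *upper semicontinuous* if $\sigma(\cdot,w)$ is norm upper semicontinuous for every $w\in X$;

(iv) *upper hemicontinuous* if $\limsup_{t\downarrow0}\sigma(u+t(v-u),v-u)\le\sigma(u,v-u)$ for all $u,v\in K$.

**Remark 2.1.** (1) Condition (i) implies (ii). For our class of values, (iii) is equivalent to norm-to-weak\* upper semicontinuity. It holds whenever $T$ is continuous in the Hausdorff metric.

(2) In case III, if $S$ has closed convex values and is nonexpansive in the Hausdorff metric, then $I-S$ satisfies (i) and (iii). For (i), match $y\in S(u)$ with its nearest point in $S(v)$.

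(3) Let $U$ be the closed unit ball of $\ell^2$, let $K=[0,1]\times U$, and let $S(s,u)=\{\|u\|\}\times U$. Then $S$ is nonexpansive. The points $(1,e_n)$ solve (2.2) for $T=I-S$, while their weak limit $(1,0)$ does not. Thus one cannot pass to weak limits, even along exact solutions.

**Lemma 2.1.** *If $T$ is upper semicontinuous, then $T$ is locally bounded and $\sigma$ is jointly norm upper semicontinuous.*

*Proof.* Let $u_n\to u$ and $x_n\in T(u_n)$. For each $w$ we have $\limsup_n\langle x_n,\pm w\rangle\le\sigma(u,\pm w)$. Hence $(x_n)$ is bounded by the uniform boundedness principle, which proves local boundedness. The functions $\sigma(u',\cdot)$ therefore have a common Lipschitz constant for $u'$ near $u$, and the second assertion follows. $\square$

We also use the following known results.

**Lemma 2.2.** (i) (Minimax theorem [18].) *If $\sigma(u,v-u)\ge0$ for all $v\in K$, then some $x\in T(u)$ satisfies (2.2).*

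(ii) ([13, 19].) *Every nonempty weakly compact convex set $M\subset X$ has a strongly exposed point $e$: there is $g\in X^*$ attaining its maximum over $M$ at $e$ such that every maximizing sequence in $M$ converges in norm to $e$.*

(iii) ([8].) *Let $\Theta:K\to\mathbb R$ be norm upper semicontinuous and bounded above, let $b_0\in K$, and let $\varepsilon>0$. There is $b\in K$ with $\Theta(b)\ge\Theta(b_0)$ and $\Theta(v)\le\Theta(b)+\varepsilon\|v-b\|$ for all $v\in K$.*

(iv) *If a bounded sequence of continuous real functions on a compact Hausdorff space tends pointwise to zero, then each of its tails has convex combinations of arbitrarily small supremum norm.*

Part (iv) follows from the dominated convergence theorem and Mazur's theorem.

## 3. Main results

For $v\in K$ define
$$P(v)=\{a\in K:\sigma(v,a-v)<0\}.$$
By Lemma 2.2(i), it suffices to find a point at which $P$ is empty. We argue by contradiction, and Lemmas 3.1–3.4 are proved under the following assumption.

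**(A)** *$K$ is separable, $T$ is upper semicontinuous and weakly quasimonotone, and $P(v)\ne\emptyset$ for every $v\in K$.*

Put $D=\operatorname{diam}K>0$. Each $P(v)$ is convex, and each set $\{v:a\in P(v)\}$ is norm open in $K$. Taking convex combinations with a point of $P(v)$ shows that
$$\overline{P(v)}=\{a\in K:\sigma(v,a-v)\le0\}.\tag{3.1}$$

The first lemma recovers a strict inequality from (2.3) by an arbitrarily small perturbation.

**Lemma 3.1.** *Let $p\in K$, $w\in X$ and $m,s>0$ satisfy $\sigma(p,w-sp)>0$ and $p^\circ=(mp+w)/(m+s)\in K$. There is $a\in K$ such that, for all sufficiently small $\pi>0$,*
$$p'=\frac{mp+w+\pi a}{m+s+\pi}\in K\qquad\text{and}\qquad\sigma(p',w-sp')>0.$$

*Proof.* Take $a\in P(p^\circ)$. Then $p'\in[p^\circ,a]\subset K$, and $a\in P(p')$ for small $\pi$. Since
$$(m+s+\pi)(p'-p)=w-sp+\pi(a-p),$$
we also have $\sigma(p,p'-p)>0$ for small $\pi$. Now $m(p'-p)=w-sp'+\pi(a-p')$, so (2.3) gives
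$$0\le m\,\sigma(p',p'-p)\le\sigma(p',w-sp')+\pi\,\sigma(p',a-p').$$
The last term is negative. $\square$

Next we replace a weakly continuous step towards a point $z$ by a norm continuous one. To do so, we divide it into many short steps, each chosen from a finite list.

**Lemma 3.2.** *Let $\Omega$ be a compact Hausdorff space. Let $c:\Omega\to K$ be norm continuous, $z:\Omega\to K$ weakly continuous, and $\tau:\Omega\to(0,\infty)$ continuous. Put $q=(c+\tau z)/(1+\tau)$, and let $\xi>0$. Suppose that for each $\omega\in\Omega$ there is $v\in K$ such that*
$$\|c(\omega)-v\|<\xi\tau(\omega),\qquad\sigma\Big(v,\ z(\omega)+\frac{c(\omega)-v}{\tau(\omega)}-v\Big)>0.\tag{3.2}$$
*Let $h$ be a continuous mapping of $\Omega$ into a normed space, and let $\varepsilon>0$. Then there is a norm continuous $c':\Omega\to K$ such that, for every $\omega\in\Omega$:*

(a) $c'(\omega)\in\operatorname{co}\{q(\omega'):\|h(\omega')-h(\omega)\|<\varepsilon\}$;

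(b) *there are $v'\in K$ and $\zeta\in X$ with $\|v'-c'(\omega)\|<\varepsilon$, $\|\zeta\|<\xi$ and $\sigma(v',z(\omega)+\zeta-v')>0$.*

*Proof.* For $v\in K$ put
$$w_v=c-v+\tau z=(1+\tau)q-v.$$
For fixed $v,p\in K$, the function $\omega\mapsto\sigma(p,w_v(\omega)-\tau(\omega)p)$ is lower semicontinuous.

Call $(v,F,\theta,m,p)$ a *state* if $v,p\in K$, the set $F\subset\Omega$ is closed, $0\le\theta\le1\le m$, and
$$mp-(1-\theta)v\in(m-1+\theta)K,\tag{3.3}$$
$$\|c(\omega)-v\|<\xi\tau(\omega),\quad\sigma(p,w_v(\omega)-\tau(\omega)p)>0,\qquad\forall\omega\in F.\tag{3.4}$$
By (3.2) and compactness, there is a finite family $\mathcal S_0$ of states $(v,F,0,1,v)$ whose sets $F$ cover $\Omega$. Fix a norm dense sequence $(o_j)$ in $K$.

*Step 1: construction of finite families $\mathcal S_k$.* Suppose that $\mathcal S_{k-1}$ is given, and fix $\omega'\in\Omega$. Consider a state of $\mathcal S_{k-1}$ with $\omega'\in F$, and a number $\lambda\in2^{-k}\mathbb Z$ with $0<\lambda\le1-\theta$. By (3.3) and the convexity of $K$,
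$$mp+\lambda w_v(\omega')=(1-\theta-\lambda)v+[mp-(1-\theta)v]+\lambda(1+\tau(\omega'))q(\omega')$$
belongs to $(m+\lambda\tau(\omega'))K$. Hence Lemma 3.1 applies with $w=\lambda w_v(\omega')$ and $s=\lambda\tau(\omega')$. It yields $a\in K$, $0<\pi<2^{-k}$ and a *successor* $(m',p')$ with $p'\in K$,
$$m'=m+\lambda\tau(\omega')+\pi,\qquad m'p'=mp+\lambda w_v(\omega')+\pi a,\tag{3.5}$$
and $\sigma(p',w_v(\omega')-\tau(\omega')p')>0$. Relation (3.3) holds for $(\theta+\lambda,m',p')$.

Only finitely many successors are attached to $\omega'$. Therefore $\omega'$ has an open neighbourhood $O_k(\omega')$ which misses every set $F$ of $\mathcal S_{k-1}$ not containing $\omega'$, and whose points $\omega$ satisfy

* $\sigma(p',w_v(\omega)-\tau(\omega)p')>0$ for each of these successors;
* $|\tau(\omega)-\tau(\omega')|<1/k$ and $\|h(\omega)-h(\omega')\|<\varepsilon$;
* $\|q(\omega')-o_j\|<\|q(\omega)-o_j\|+1/k$ for $j\le k$.

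The last condition is open because the norm is weakly lower semicontinuous.

Choose a finite subcover $O_k(\omega_{k,i})$ and a continuous partition of unity $\varphi_{k,i}$ whose closed supports lie in these sets. Let $\mathcal S_k$ consist of $\mathcal S_{k-1}$ together with the states
$$(v,\ F\cap\operatorname{supp}\varphi_{k,i},\ \theta+\lambda,\ m',\ p')$$
arising from the successors attached to the points $\omega_{k,i}$. If $\omega\in F$ and $\varphi_{k,i}(\omega)>0$, then $\omega_{k,i}\in F$. So these successors exist, and their sets still contain $\omega$.

*Step 2: choice of the step lengths.* Define the continuous mappings
$$r_k(\omega)=\sum_i\varphi_{k,i}(\omega)q(\omega_{k,i}),\qquad d_k(\omega)=\sum_i\varphi_{k,i}(\omega)\|q(\omega_{k,i})-r_k(\omega)\|.$$
Whenever $\varphi_{k,i}(\omega)>0$, the last condition of Step 1 gives
$$\|q(\omega_{k,i})-q(\omega)\|\le2\min_{j\le k}\|q(\omega)-o_j\|+1/k.$$
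Thus $d_k\to0$ pointwise, and $0\le d_k\le D$.

Choose $k_0$ with $D(1/k_0+2^{1-k_0})<\varepsilon/4$. By Lemma 2.2(iv), there are convex weights $\lambda_{k_0},\dots,\lambda_{k_1}$ with $\sum\lambda_kd_k<\varepsilon/4$ on $\Omega$. For $k<k_1$, round $\lambda_k$ down to a multiple of $2^{-k}$, and add the lost weight to $\lambda_{k_1}$. The new weights satisfy
$$\lambda_k\in2^{-k}\mathbb Z,\qquad\sum\lambda_k=1,\qquad\sum\lambda_kd_k<\varepsilon/2\ \text{ on }\Omega.\tag{3.6}$$
Set $c'=\sum\lambda_kr_k$. This mapping is norm continuous and satisfies (a).

*Step 3: proof of* (b). Fix $\omega$. For each $k$, choose $i$ with $\varphi_{k,i}(\omega)>0$ and $\|q(\omega_{k,i})-r_k(\omega)\|\le d_k(\omega)$. Write $q_k=q(\omega_{k,i})$, $\tau_k=\tau(\omega_{k,i})$ and $\bar q=\sum\lambda_kq_k$. By (3.6), $\|\bar q-c'(\omega)\|<\varepsilon/2$.

Start from a state of $\mathcal S_0$ whose set contains $\omega$. For $k=k_0,\dots,k_1$, pass to the successor determined by the chosen $\omega_{k,i}$ and by $\lambda_k$, skipping zero weights. We reach a state $(v,F,1,m,p)$ with $\omega\in F$. By (3.5),
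$$m=\sum\lambda_k(1+\tau_k)+\sum\pi_k,\qquad mp=\sum\lambda_k(1+\tau_k)q_k+\sum\pi_ka_k,$$
where $a_k\in K$ and $0\le\pi_k<2^{-k}$. Since $\sum\lambda_k(q_k-\bar q)=0$, we get
$$m(p-\bar q)=\sum\lambda_k(\tau_k-\tau(\omega))(q_k-\bar q)+\sum\pi_k(a_k-\bar q).$$
Hence $\|p-\bar q\|<\varepsilon/4$. By (3.4), assertion (b) holds with $v'=p$ and $\zeta=(c(\omega)-v)/\tau(\omega)$. $\square$

Locally, the errors in Lemma 3.2 can be removed. Call a ball $B(o,r)$ with $o\in K$ *regular* if there are $a\in K$ and $\delta,\Lambda>0$ such that
$$\sigma(v,a-v)\le-\delta,\qquad\sigma(v,w)\le\Lambda\|w\|,\qquad\forall v\in K\cap B(o,r),\ w\in X.\tag{3.7}$$
By (A) and Lemma 2.1, every point of $K$ is the centre of a regular ball. From now on, the sets $\Omega\subset K$ carry the weak topology.

**Lemma 3.3.** *Let $B(o,r)$ be regular, and let $b_1,b_2\in K\cap B(o,r)$. Let $\Omega=\Omega_1\cup\Omega_2$, where the sets $\Omega_i\subset K$ are weakly closed and*
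$$\sigma(b_i,u-b_i)>0,\qquad\forall u\in\Omega_i,\ i=1,2.$$
*Let $t:\Omega\to(0,1]$ be continuous, with $t=1$ on $\Omega_2$, and suppose that $q(u)=b_1+t(u)(u-b_1)$ lies in $B(o,r/2)$ for all $u\in\Omega$. Let $h:\Omega\to\mathbb R$ be continuous and let $\varepsilon>0$. Then there is a weak-to-norm continuous $\Gamma:\Omega\to K$ such that, for all $u\in\Omega$,*
$$\sigma(\Gamma(u),u-\Gamma(u))\ge0,\tag{3.8}$$
*and $\Gamma(u)$ is within distance $\varepsilon$ of $Q(u)=\operatorname{co}\{q(u'):u'\in\Omega,\ |h(u')-h(u)|<\varepsilon\}$.*

*Proof.* We may assume $\varepsilon<r/2$. Take $a,\delta,\Lambda$ from (3.7). By weak compactness and weak lower semicontinuity, there is $\mu>0$ with $\sigma(b_i,u-b_i)\ge\mu$ on $\Omega_i$ for $i=1,2$. Choose $\pi\in(0,1)$ with
$$\pi(3D+2)\le\varepsilon,\qquad\pi(\Lambda D+\delta)<\mu.$$
For $n\ge0$ put
$$\pi_n=2^{-n-1}\pi,\qquad\xi_n=\frac{\pi_n\delta}{2\Lambda},\qquad\varepsilon_n=\min\{\pi_n,\ \pi_{n+1}\xi_{n+1}\},$$
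$$z_n(u)=a+\Big(\prod_{k\ge n}(1-\pi_k)\Big)(u-a).$$
Then $z_n(u)\in K$, $\|z_n(u)-u\|\le\pi D$, $z_n(u)\to u$, and $z_n=(1-\pi_n)z_{n+1}+\pi_na$.

We construct weak-to-norm continuous mappings $c_n:\Omega\to K$ with
$$\operatorname{dist}(c_0(u),Q(u))\le2\pi D,\qquad\|c_{n+1}(u)-c_n(u)\|\le\pi_{n+1}(D+1),\tag{3.9}$$
such that for each $u$ there is $v_n\in K$ with
$$\|v_n-c_n(u)\|<\varepsilon_n,\qquad\sigma(v_n,z_n(u)-v_n)>-\Lambda\xi_n.\tag{3.10}$$
Since $Q(u)\subset B(o,r/2)$, the bounds (3.9) place every point within $\varepsilon_n$ of $c_n(u)$ in $B(o,r)$. By (3.7), conclusion (b) of Lemma 3.2, with parameters $z_n,\xi_n,\varepsilon_n$, therefore implies (3.10).

For $n=0$, choose $s\in(0,\pi)$ with $\|b_1-b_2\|<\xi_0(1-s)/s$. Define $\tau$ by $\tau/(1+\tau)=(1-s)t$, so that $\tau=(1-s)/s$ on $\Omega_2$. Apply Lemma 3.2 with $c\equiv b_1$, $z=z_0$, $\xi=\xi_0$, the given $h$ and tolerance $\varepsilon_0$. Hypothesis (3.2) holds with $v=b_i$ on $\Omega_i$, because $\mu-\Lambda\pi D-\Lambda\xi_0>0$. The mapping $(b_1+\tau z_0)/(1+\tau)$ differs from $q$ by at most $2\pi D$. This gives $c_0$.

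Suppose that $c_n$ is given. By (3.10), sublinearity and (3.7),
$$-\tfrac12\pi_n\delta<(1-\pi_n)\,\sigma(v_n,z_{n+1}(u)-v_n)-\pi_n\delta.$$
Hence $\sigma(v_n,z_{n+1}(u)-v_n)>\Lambda\xi_{n+1}$. Also $\|c_n(u)-v_n\|<\pi_{n+1}\xi_{n+1}$. So (3.2) holds for $c=c_n$, $z=z_{n+1}$, $\tau\equiv\pi_{n+1}$ and $\xi=\xi_{n+1}$. Lemma 3.2, with $h=c_n$ and tolerance $\varepsilon_{n+1}$, gives $c_{n+1}$. Its conclusion (a) yields the second bound in (3.9).

The mappings $c_n$ converge uniformly to a weak-to-norm continuous $\Gamma$ with $\operatorname{dist}(\Gamma(u),Q(u))\le\varepsilon$. For fixed $u$ we have $v_n\to\Gamma(u)$. Thus (3.8) follows from (3.10) and Lemma 2.1. $\square$

**Lemma 3.4.** *Let $\Omega\subset K$ be nonempty, closed and convex, and let $\Gamma:\Omega\to K$ be weak-to-norm continuous. Suppose that for each $u\in\Omega$ there are $a\in P(\Gamma(u))$, $\theta\in(0,1]$ and a neighbourhood $W$ of $u$ in $\Omega$ such that $(1-\theta)W+\theta a\subset\Omega$. Then (3.8) fails at some point of $\Omega$.*

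*Proof.* Shrink each $W$ so that $a\in P(\Gamma(u'))$ for all $u'\in W$. Take a finite subcover $W_i$, with data $a_i,\theta_i$, and a subordinate partition of unity $\varphi_i$. Put $G(u)=\sum\varphi_i(u)a_i$ and $\theta=\min\theta_i$. Then $G(u)\in P(\Gamma(u))$, and $u\mapsto(1-\theta)u+\theta G(u)$ is a weakly continuous self-mapping of $\Omega$. The Schauder–Tychonoff theorem gives a point with $u=G(u)\in P(\Gamma(u))$. $\square$

The hypothesis of Lemma 3.4 holds at $u$, with $\theta=1$, whenever $P(\Gamma(u))$ meets $\Omega$. We now prove the main theorem.

**Theorem 3.1.** *Let $K$ be a nonempty weakly compact convex subset of a real Banach space $X$. Let $T:K\to2^{X^*}$ be norm-to-weak\* upper semicontinuous and weakly quasimonotone, with nonempty convex weak\* compact values. Then GVIP (2.2) has a solution.*

*Proof.* Suppose not. Then $P(v)\ne\emptyset$ for all $v\in K$.

*Step 1: reduction to* (A). A locally finite partition of unity on the metric space $K$ gives a norm continuous $j:K\to K$ with $j(v)\in P(v)$. Let $C_0\subset K$ be a singleton and put $C_{n+1}=\overline{\operatorname{co}}(C_n\cup j(C_n))$. The closure of $\bigcup C_n$ is separable, convex, weakly compact and invariant under $j$. Replacing $K$ by this set, we may assume (A).

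*Step 2: a minimal set and a small slice.* Call a closed convex set $M\subset K$ *attracting* if it meets $\overline{P(v)}$ for every $v\in K$. The set $K$ is attracting. By weak compactness, so is the intersection of any chain of attracting sets. Zorn's lemma gives a minimal attracting set $M$. Let $e$ be a strongly exposed point of $M$.

Take a regular ball $B(e,r)$, with $a$ as in (3.7). Choose $s\in(0,1)$ so that $b_*=e+s(a-e)\in B(e,r)$. Then
$$\sigma(b_*,e-b_*)\ge-\sigma(b_*,b_*-e)=-\frac{s}{1-s}\,\sigma(b_*,a-b_*)>0.$$
Hence there is $\rho\in(0,r/20)$ such that
$$\sigma(b_*,u-b_*)>0\quad\text{whenever }\|u-e\|\le\rho.\tag{3.11}$$
As $M$ is attracting, it contains a point at distance greater than $\rho$ from $e$.

Let $g$, with $\|g\|=1$, strongly expose $e$, and put $h(u)=\langle g,e-u\rangle$. Choose $\gamma\in(0,\rho/2]$ such that $\|u-e\|\le\rho/2$ for all $u\in M$ with $h(u)\le5\gamma$. Then
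$$L=\{u\in M:h(u)\ge\gamma\}$$
is a nonempty proper closed convex subset of $M$.

For a nonempty closed convex $C\subset K$, write $C^\eta=\{u\in K:\operatorname{dist}(u,C)\le\eta\}$. Let $0<\eta\le\gamma$ and $u\in M^\eta$. Considering a nearest point of $M$ to $u$, we obtain
$$h(u)\ge2\gamma\ \Rightarrow\ u\in L^\eta,\qquad h(u)\le4\gamma\ \Rightarrow\ \|u-e\|\le\rho.\tag{3.12}$$
Since $M$ is attracting, we also have
$$P(v)\cap M^\eta\ne\emptyset,\qquad\forall v\in K,\ \eta>0.\tag{3.13}$$

Define
$$\psi(v)=\min\Big\{\gamma,\ \inf_{a'\in P(v)}\operatorname{dist}(a',L)\Big\}.$$
This function is norm upper semicontinuous, because the sets $\{v:a'\in P(v)\}$ are open. By (3.1),
$$0<\eta<\psi(v)\quad\text{implies}\quad\sigma(v,u-v)>0\ \text{ for all }u\in L^\eta.\tag{3.14}$$
By minimality of $M$, the set $L$ misses some $\overline{P(b_0)}$. Disjoint weakly compact sets are at positive distance, so $\psi(b_0)>0$.

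Choose $\kappa>0$ with $\kappa D<\psi(b_0)$, and apply Lemma 2.2(iii) to $\Theta(v)=\psi(v)-\kappa\|v-e\|$. We obtain $b\in K$ with $\psi(b)>0$ and
$$\psi(v)-\kappa\|v-e\|\le\psi(b)-\kappa\|b-e\|+\frac\kappa4\|v-b\|,\qquad\forall v\in K.\tag{3.15}$$

*Step 3: $\|b-e\|\le5\rho$.* Suppose that $d=\|b-e\|>5\rho$. Take a regular ball $B(b,r')$. Choose $t\in(0,1)$ with $tD<r'/2$ and $\eta:=\psi(b)-\kappa t\rho>0$. By (3.14), Lemma 3.3 applies in this ball with
$$\Omega=\Omega_1=L^\eta,\qquad\Omega_2=\emptyset,\qquad b_1=b_2=b,\qquad\varepsilon=\min\{\gamma,t\rho\},$$
the constant function $t$, and the function $h$ above. Let $\Gamma$ be the resulting mapping. We check the hypothesis of Lemma 3.4 at each $u\in L^\eta$.

First let $h(u)\le3\gamma$. By (3.12), all points $u'$ in the definition of $Q(u)$ lie within $\rho$ of $e$. Hence
$$\|\Gamma(u)-b-t(e-b)\|\le2t\rho.$$
Taking $v=\Gamma(u)$ in (3.15), we get
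$$\psi(\Gamma(u))\le\psi(b)-\kappa t(d-2\rho)+\frac{\kappa t}4(d+2\rho)<\psi(b)-\kappa t\rho=\eta.$$
As $\eta<\gamma$, the set $P(\Gamma(u))$ meets $L^\eta$.

Now let $h(u)>3\gamma$. By (3.13), choose $a'\in P(\Gamma(u))\cap M^\eta$. Put $W=\{u'\in L^\eta:h(u')>3\gamma\}$ and $\theta=\min\{1,\gamma/D\}$. Every point of $(1-\theta)W+\theta a'$ lies in $M^\eta$ and has $h\ge2\gamma$. By (3.12), it lies in $L^\eta$.

Lemma 3.4 now contradicts (3.8). Hence $\|b-e\|\le5\rho$.

*Step 4: conclusion.* Put $\eta=\psi(b)/2$, $\Omega=M^\eta$, and
$$\Omega_1=\{u\in\Omega:h(u)\ge2\gamma\},\qquad\Omega_2=\{u\in\Omega:h(u)\le2\gamma\}.$$
With $b_1=b$ and $b_2=b_*$, relations (3.11), (3.12) and (3.14) give $\sigma(b_i,u-b_i)>0$ on $\Omega_i$.

Let $t(u)\in(0,1]$ be a continuous function of $h(u)$ which equals $1$ for $h(u)\le2\gamma$ and is at most $\rho/D$ for $h(u)\ge4\gamma$. By Step 3 and (3.12),
$$\|b+t(u)(u-b)-e\|\le6\rho<r/2,\qquad\forall u\in\Omega.$$
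Lemma 3.3, applied in $B(e,r)$, gives a weak-to-norm continuous $\Gamma:M^\eta\to K$ satisfying (3.8). But every $P(\Gamma(u))$ meets $M^\eta$ by (3.13). This contradicts Lemma 3.4 and completes the proof. $\square$

For weakly monotone mappings we can weaken the continuity assumption and treat the mixed problem.

**Theorem 3.2.** *Let $K$ be as in Theorem 3.1. Let $T:K\to2^{X^*}$ be locally bounded, upper hemicontinuous and weakly monotone, with nonempty convex weak\* compact values. Let $f:K\times X\to\mathbb R$ be jointly norm upper semicontinuous and convex in its second variable, and suppose that*
$$f(u,u)=0,\qquad f(u,v)+f(v,u)\le0,\qquad\forall u,v\in K.$$
*Then GMVIP (2.1) has a solution. In particular, one may take $f(u,v)=b(v,u)-b(u,u)$, where $b:X\times X\to\mathbb R$ is continuous, convex in its first variable, and skew-symmetric in the sense that $b(u,u)-b(u,v)-b(v,u)+b(v,v)\ge0$.*

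*Proof.* First let $f=0$. Define
$$\bar\sigma(u,w)=\inf_{r>0}\ \sup_{u'\in K\cap B(u,r)}\sigma(u',w).$$
By local boundedness, $\bar\sigma(u,\cdot)$ is a continuous sublinear function. Thus $\bar\sigma$ is the support function of an upper semicontinuous mapping $\bar T$ with nonempty convex weak\* compact values. If $u_n\to u$, then
$$\sigma(u_n,v-u)\le\sigma(u_n,v-u_n)+o(1)\le\sigma(v,v-u_n)+o(1).$$
Consequently
$$\bar\sigma(u,v-u)\le\sigma(v,v-u)\le\bar\sigma(v,v-u),\tag{3.16}$$
so $\bar T$ is weakly monotone.

Theorem 3.1 gives $u\in K$ with $\bar\sigma(u,v-u)\ge0$ for all $v\in K$. By (3.16), $\sigma(u+t(v-u),v-u)\ge0$ for $0<t\le1$. Upper hemicontinuity and Lemma 2.2(i) now give (2.2).

For general $f$, let $G(u)$ be the subdifferential at $u$ of the continuous convex function $f(u,\cdot)$. Its support function is $\inf_{t>0}f(u,u+tw)/t$. Hence $G$ is upper semicontinuous, and it is locally bounded by Lemma 2.1. For $x\in G(u)$ and $y\in G(v)$,
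$$\langle x,v-u\rangle\le f(u,v)\le-f(v,u)\le\langle y,v-u\rangle.$$
So the first part applies to $T+G$. By the first inequality in this display, a solution of (2.2) for $T+G$ solves (2.1). $\square$

**Corollary 3.1.** *Let $K$ be a closed convex, possibly unbounded, subset of a reflexive Banach space, and let $T$ satisfy the assumptions on the mapping in Theorem 3.1. Suppose that there are $u_0\in K$ and $R>0$ such that $\langle x,u-u_0\rangle>0$ whenever $u\in K$, $\|u-u_0\|=R$ and $x\in T(u)$. Then GVIP (2.2) has a solution. If $K=X$, this solution satisfies $0\in T(u)$.*

*Proof.* Apply Theorem 3.1 on $\{u\in K:\|u-u_0\|\le R\}$. Taking $v=u_0$ shows that the solution satisfies $\|u-u_0\|<R$. The inequality then extends along segments to all of $K$. $\square$

By Remark 2.1(2) and special case III, Theorem 3.1 also removes the compactness of the values from Markin's fixed point theorem [14]; compare Lim [12].

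**Corollary 3.2.** *Let $K$ be a nonempty bounded closed convex subset of a Hilbert space. Every mapping of $K$ into its nonempty closed convex subsets which is nonexpansive in the Hausdorff metric has a fixed point.*

In the last application the set-valued term contains the highest derivatives, so no compact embedding is available.

**Corollary 3.3.** *Let $\mathcal O\subset\mathbb R^n$ be bounded and open, and let $1<p<\infty$. Let $A:\mathbb R^n\to2^{\mathbb R^n}$ be upper semicontinuous and weakly monotone, with nonempty compact convex values. Suppose that, for some $c,C>0$,*
$$|\zeta|\le C(1+|\xi|^{p-1}),\qquad\zeta\cdot\xi\ge c|\xi|^p-C,\qquad\forall\xi\in\mathbb R^n,\ \zeta\in A(\xi).$$
*Then for every $\ell\in W^{-1,p'}(\mathcal O)$ there are $u\in W_0^{1,p}(\mathcal O)$ and $\zeta\in L^{p'}(\mathcal O;\mathbb R^n)$ such that $\zeta\in A(\nabla u)$ almost everywhere and $-\operatorname{div}\zeta=\ell$.*

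*Proof.* The measurable selections $\zeta$ of $A(\nabla u)$ form a nonempty bounded closed convex subset of $L^{p'}$. Let $T(u)$ be its image under $\zeta\mapsto-\operatorname{div}\zeta-\ell$. This image is convex and weakly compact. By the measurable selection theorem,
$$\sigma(u,w)=\int_{\mathcal O}\max_{\zeta\in A(\nabla u)}\zeta\cdot\nabla w-\langle\ell,w\rangle.$$
Weak monotonicity of $T$ follows by integration. For upper semicontinuity, take a norm convergent sequence, pass to a subsequence whose gradients converge almost everywhere and have an $L^p$ majorant, and apply Fatou's lemma. The lower bound on $\zeta\cdot\xi$ gives the coercivity condition of Corollary 3.1 with $u_0=0$. $\square$

**Remark 3.1.** (1) Weak compactness in Theorem 3.1 cannot be weakened to boundedness and closedness. By James' theorem, every bounded closed convex set which is not weakly compact admits a constant mapping $T$ with no solution.

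(2) Convexity of the values cannot be dropped. On $K=[-1,1]$, let $T(u)=\{u/|u|\}$ for $u\ne0$ and $T(0)=\{-1,1\}$. This mapping is monotone and upper semicontinuous, and (2.2) has no solution.

(3) Convexity of $K$ cannot be replaced by uniform prox-regularity, even if the regularizing term of [10] is added. Let $K$ be the unit circle, which is $1$-prox-regular, and let $T$ be the rotation through a right angle, which is monotone. If $v$ is obtained from $u$ by rotation through the angle $\alpha$, then
$$\langle Tu,v-u\rangle+\tfrac12\|v-u\|^2=\sin\alpha+1-\cos\alpha.$$
This is negative for small $\alpha<0$.
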